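# How Much Content Does User Satisfaction Cost? Worst-Case Exponents for Softmax Recommendation with Power Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

When creators compete for recommendation traffic by choosing how much to produce, more accurate matching can shrink the content pool. We ask how much volume a platform can keep while delivering a fixed fraction $a\in(0,1)$ of the best possible user satisfaction. We work in the Cournot Content Creation Competition of Yao et al. (2024), with $n$ creators whose costs are multiples of $x^\rho$, where $\rho>1$ and the coefficients have bounded ratio. For a softmax recommender with one shared exploration parameter, we determine the worst-case answer for every number $m$ of users, up to polylogarithmic factors in $n$. If $m\ge n$, the retained fraction of the pure-exploration volume is $n^{-\gamma+o(1)}$ with
$$\gamma=\frac{(\rho-1)a}{\rho\,(a+(\rho-1)(1-a))}.$$
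Personalized exploration guarantees a constant fraction exactly when $a\le1-1/m$, and we find its exponent above this threshold. Finally, raising all relevance scores to a suitable common floor before the softmax retains a fraction arbitrarily close to $(1-a)^{1/\rho}$, or more, on every instance. As $n\to\infty$, no rule that splits traffic in proportion to weighted output has a better worst-case guarantee.

## 1. Introduction

A recommendation algorithm on a user-generated content platform does two jobs. It matches users with content, and it pays creators in traffic. Yao et al. (2024) introduced the Cournot Content Creation Competition ($C^4$) to study the tension between them. Creators choose production volumes, and the platform allocates traffic by a softmax of relevance with parameter $\beta$. For a single user, they find that satisfaction rises with $\beta$ while total volume eventually falls. They then tune one parameter per user by gradient ascent, which in their simulations does slightly better than a shared parameter.

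These findings give the direction of the trade-off but leave its size open. Suppose a platform will give up a tenth of the attainable satisfaction. Can it keep a constant fraction of its content supply, however many creators it has? If it cannot, is the loss caused by competition or by the softmax?

We answer both questions in the worst case over relevance matrices. We use power costs with exponent $\rho>1$ and a bounded ratio of coefficients, the class in the experiments of Yao et al. We make three contributions.

- **(a) Shared exploration.** The volume loss is polynomial in the number of creators, and we identify its exponent for every number of users (Theorem 1).
- **(b) Personalized exploration.** The loss is bounded if and only if the satisfaction target is at most $1-1/m$. Above that threshold we again identify the exponent (Theorem 2).
- **(c) An optimal repair.** One extra global parameter, a relevance floor, removes the polynomial loss. Its guarantee is asymptotically optimal among all proportional allocation rules (Theorem 3).

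## 2. Related Work

Much of the literature on creator competition lets creators choose topics or quality (Hron et al., 2023; Jagadeesan et al., 2023; Yao et al., 2023). Hron et al. study how the softmax temperature shapes equilibria, and Yao et al. (2023) bound the loss of user welfare under top-$K$ recommendation. The closest work is Yao et al. (2024), from which we take the model, the two objectives, and the existence and uniqueness of equilibrium. We know of no earlier worst-case bound on the size of their trade-off. Zhang (2026) characterizes the welfare pairs reachable by softmax rules in a different model, where sellers set prices and consumers search.

Each user in $C^4$ hosts a biased lottery contest (Tullock, 1980). We express equilibrium efforts through winning probabilities, as Fu and Wu (2020) do to optimize the biases of a single contest. Golrezaei et al. (2026) balance user welfare against average quality in symmetric rank-based contests. Their optimal policies may favor the top rank and treat all intermediate ranks equally, a shape similar to our floor. Their ranks depend on effort, whereas our scores depend on exogenous, user-specific relevance.

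Softmax exploration is also known to be suboptimal in bandit problems, for statistical reasons (Cesa-Bianchi et al., 2017). Here relevance is known, and the loss comes from incentives. Our positive results borrow the idea behind $\varepsilon$-greedy exploration (Sutton and Barto, 2018), which reserves some traffic for uniform sampling.

## 3. The Cournot Content Creation Competition

An instance $\mathcal G$ and its game are specified as follows. We write $\mathbb E$ for the average over users $j$, and put $\kappa=1-1/\rho$.

1. **Basic setups.** There are $n\ge2$ creators, $m\ge1$ users, and a nonzero relevance matrix $M=(w_{ij})\in[0,1]^{n\times m}$. Creator $i$ produces $x_i\ge0$ at cost $c_i(x_i)=m\alpha_ix_i^\rho/\rho$, where $\rho>1$ and $\alpha_i\in[1,K]$. A common factor in the costs only rescales production, so this covers all coefficients with ratio at most $K$. The experiments of Yao et al. (2024) have $\rho=3/2$ and $K=5$.

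2. **Platform intervention.** The platform picks a score matrix $\theta\in\mathbb R^{n\times m}$. Creator $i$ receives the share
$$P_{ij}=\frac{x_ie^{\theta_{ij}}}{Z_j},\qquad Z_j=\sum_kx_ke^{\theta_{kj}},$$
of user $j$'s traffic. We compare four families of scores:
   - *shared* (sh): $\theta_{ij}=\beta w_{ij}$ with $\beta\ge0$;
   - *personalized* (pe): $\theta_{ij}=\beta_jw_{ij}$ with $\beta_j\ge0$, the PPM mechanism of Yao et al.;
   - *floored* (fl): $\theta_{ij}=\beta\max\{w_{ij},\tau\}$ with $\beta\ge0$ and $\tau\in[0,1]$;
   - *unrestricted* (all): any $\theta$, that is, any proportional allocation rule with positive weights.

3. **Creator utility.** Creator $i$ maximizes $\sum_jP_{ij}-c_i(x_i)$.

We evaluate a policy at its unique pure Nash equilibrium (PNE). User $j$'s satisfaction is $\pi_j=\sum_iP_{ij}w_{ij}$, average satisfaction is $U=\mathbb E\pi_j$, and volume is $V=\sum_ix_i$. The benchmarks are the ideal satisfaction $U^*=\mathbb Ew_j^*$, where $w_j^*=\max_iw_{ij}$, and the volume $V_0$ under pure exploration, $\theta=0$.

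**Research question.** How much of $V_0$ can each family keep while meeting a satisfaction target?

**Definition 1.** Fix $a\in(0,1)$, and call a policy *feasible* if $U\ge aU^*$. The *retained volume* $v_{\mathcal F}(\mathcal G,a)$ is the supremum of $V/V_0$ over feasible policies in the family $\mathcal F$. Its infimum over instances with $n$ creators and $m$ users is $v_{\mathcal F}(n,m,a)$.

The platform may tune its parameters to the instance. Throughout, $\rho$, $K$ and $a$ are fixed, and $C$ denotes constants depending only on them. Asymptotic bounds hold for large $n$, uniformly in $m$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln n$.

## 4. The PNE and Its Properties

Yao et al. (2024, Theorem 1 and Corollary 1) show that, for convex costs and personalized scores, the game has a unique PNE satisfying the first-order conditions. We use this only for our power costs. It covers every $\theta$, since after adding a constant, $\theta$ is a multiple of some relevance matrix. Marginal costs vanish at zero and utilities are concave in own output, so the PNE is the unique positive solution of
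$$\alpha_ix_i^\rho=S_i:=\mathbb E\,[P_{ij}(1-P_{ij})],\qquad i\in[n].\tag{1}$$

Since $\sum_iS_i\le1$, Hölder's inequality shows that any $k$ creators together produce at most $k^\kappa$. At $\theta=0$ some creator has share at most $1/n$, and her equation gives $KV_0^\rho\ge n^{\rho-1}/2$. Thus
$$V\le n^\kappa\ \text{ for every }\theta,\qquad V_0\ge(2K)^{-1/\rho}n^\kappa.\tag{2}$$
So $V_0$ is within a constant factor of the largest possible volume.

Four lemmas drive the analysis; all proofs are in the appendix. The first says that volume survives as long as some traffic is spread uniformly over the content pool.

**Lemma 1.** *Let $\theta\ge0$ and $\varepsilon_j=V/Z_j$. Then $(V/V_0)^\rho\ge\mathbb E\varepsilon_j$ and $\varepsilon_j\ge\exp(-\sum_iP_{ij}\theta_{ij})$.*

The second compares the PNE with any other *allocation* $Q$, meaning a matrix whose columns are probability vectors. Write $\ln^+=\max\{\ln,0\}$ and $H(\mu)=\sum_i\mu_i\ln(1/\mu_i)$.

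**Lemma 2.** *For any $\theta$ and any allocation $Q$, let $\mu_i=\mathbb E(Q_{ij}-P_{ij})_+$ and $d=\sum_i\mu_i\le1$. Then*
$$\mathbb E\sum_i(Q_{ij}-P_{ij})\theta_{ij}\le d\ln^+V+\frac{H(\mu)}\rho+\ln K+1.$$
*In particular,*
$$\mathbb E\Big[\max_i\theta_{ij}-\sum_iP_{ij}\theta_{ij}\Big]\le\Gamma:=\ln(Kn)+2.\tag{3}$$

Inequality (3) is the equilibrium version of the familiar $\ln n$ bound for a softmax over a fixed catalog. It shows that each family contains a feasible policy.

The last two lemmas follow the PNE as a shared $\beta$ varies. Dots denote derivatives in $\beta$.

**Lemma 3.** *The PNE is a smooth function of $\theta$. Under shared scores,*
$$\mathbb E\sum_i\frac{\dot P_{ij}^2}{P_{ij}(1-P_{ij})}\le\frac4\kappa\,\dot U.$$

Hence $U$ is nondecreasing in $\beta$, in line with the single-user theorem of Yao et al. We also need the quantitative content of the lemma: traffic cannot move quickly. As a result, many different creators can win new audiences only if total production is large somewhere along the way.

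**Lemma 4.** *Under shared scores, let $0\le\beta_0<\beta'$ and put*
$$\mu_i=\mathbb E\big(P_{ij}(\beta')-P_{ij}(\beta_0)\big)_+,\qquad A=(\beta'-\beta_0)\big(U(\beta')-U(\beta_0)\big).$$
*If $V\le\bar V$ throughout $[\beta_0,\beta']$, then*
$$\kappa H(\mu)\le\ln^+\bar V+2\ln(2+4A/\kappa)+\ln K+2.$$

## 5. The Trade-Off Under Shared Exploration

Define
$$s(a)=\frac a{a+\rho(1-a)},\qquad t(a)=\frac a{a+(\rho-1)(1-a)}.$$
We omit the argument when it is $a$. Note that $0<s<t<1$.

**Theorem 1.** *For fixed $\rho>1$, $K\ge1$ and $a\in(0,1)$, uniformly in $m\ge1$,*
$$v_{\rm sh}(n,m,a)=\tilde\Theta\Big(\max\big\{(n^\kappa m^{1/\rho})^{-s},\ n^{-\kappa t}\big\}\Big).$$

Every positive target therefore costs a polynomial factor in the worst case, even with one user. The loss grows with the number of users until $m=n^{1-t}$ and then stops growing. For $\rho=3/2$ and $a=0.9$, the retained volume is $\tilde\Theta(n^{-2/7})$ with one user and $\tilde\Theta(n^{-6/19})$ once $m\ge n^{1/19}$.

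The hard instances have three tiers. Each user has a favorite *star*. A group of *generalists* falls just short of the target for everyone. A long *tail* has zero relevance but holds nearly all the productive capacity. To meet the target, a star must draw traffic away from many generalists, which requires $\beta$ of order $\ln n$. The same $\beta$ multiplies the gap between the generalists and the tail, so the tail nearly stops producing.

With more users there can be more stars. Each star is then smaller, and $\beta$ must be larger. This effect has a limit, because numerous stars produce a great deal while competing for their audiences. Lemma 4 establishes that limit on every instance.

The proof has to examine a whole interval of values of $\beta$. It is tempting to examine only the smallest feasible one, but exploring as much as the target allows can be a poor choice.

**Proposition 1.** *Let $a\in(\kappa,1)$. There are instances with identical costs and $m=n-2$ in which the smallest feasible shared $\beta$ gives*
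$$V/V_0=O\big(n^{-(a-\kappa)/(\rho-1)}+n^{-\kappa}\big),$$
*while a larger $\beta$ gives higher satisfaction and $V/V_0=\Omega(1)$.*

For $\rho=3/2$ and $a=0.9$, the first quantity is $O(n^{-1/3})$, which is below the guarantee of Theorem 1.

Relevance often comes from low-dimensional embeddings. In that case the single-user exponent applies however many users there are.

**Corollary 1.** *For fixed $D\ge1$, the infimum of $v_{\rm sh}(\mathcal G,a)$ over instances with $\operatorname{rank}M\le D$ is $\tilde\Theta(n^{-\kappa s})$ for every $m$. Here the hidden constants also depend on $D$.*

## 6. Attaining the Optimal Worst-Case Trade-Off

### 6.1 Personalized Exploration

**Theorem 2.** *Fix $\rho>1$, $K\ge1$ and $a\in(0,1)$.*

1. *If $a\le1-1/m$, then for every $n$,*
$$v_{\rm pe}(n,m,a)\ge\Big(\frac{\lfloor(1-a)m\rfloor}m\Big)^{1/\rho}\ge\Big(\frac{1-a}2\Big)^{1/\rho}.$$
2. *If $a>1-1/m$, then $v_{\rm pe}(n,m,a)=\tilde\Theta(n^{-\kappa s(a')})$, where $a'=1-m(1-a)$.*

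The policy in part 1 gives a few users pure exploration and everyone else nearly exact matching. Part 2 shows that the polynomial loss returns as soon as the target leaves no room to sacrifice a whole user.

Yao et al. optimize the weighted sum $W_\lambda=U+\lambda V$ with $\lambda\ge0$. This objective allows the platform to abandon one of its two goals, so the possible gain from personalization is smaller.

**Corollary 2.** *With identical costs, the supremum of $W_\lambda$ over all scores is at most twice its supremum over shared scores. For suitable instances and $\lambda$, personalized scores come arbitrarily close to this factor of two.*

### 6.2 A Relevance Floor

In the hard instances, the softmax distinguishes sharply among creators who all miss the target. A floor removes those distinctions, and this suffices on every instance.

**Theorem 3.** *For every instance, every $\beta>0$ and every $\varepsilon\in(0,1)$, there is a floor $\tau\in[0,1]$ such that the scores $\beta\max\{w_{ij},\tau\}$ give*
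$$V\ge\varepsilon^{1/\rho}V_0,\qquad U\ge(1-\varepsilon)U^*-\frac{\ln(Kn)+2}\beta.$$
*Moreover, for every $m$,*
$$(1-a)^{1/\rho}\le v_{\rm fl}(n,m,a)\le v_{\rm all}(n,m,a)\le(1-a)^{1/\rho}+O(n^{-\kappa}).$$

Two global parameters thus have the same limiting guarantee as $nm$ free ones. For $\rho=3/2$ and $a=0.9$, the floor retains more than $21\%$ of $V_0$ for all $n$ and $m$. The floor in the proof is either zero or a solution of the scalar equation $\mathbb E[Ve^{\beta\tau}/Z_j]=\varepsilon$. Its left side can be computed from observed equilibrium production, without knowing the costs.

## 7. Conclusion

Under power costs, the worst-case trade-off in $C^4$ has two sources. Proportional competition itself limits the retained volume to about $(1-a)^{1/\rho}$. The shared softmax adds a polynomial loss, whose exponent we have determined and which a relevance floor removes.

The separations are asymptotic and worst-case. They do not predict a gap in the 200-creator simulations of Yao et al., and the floor need not be optimal on a given instance. We have not determined the logarithmic factors, nor treated linear or general convex costs. Finally, $V$ counts all content equally, as in the original model. A volume measure weighted by relevance could have a different frontier.

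## Appendix A. Omitted Proofs

We repeatedly use the log-sum inequality. If $q_i\ge0$, $q=\sum_iq_i\le1$ and $f_i>0$, then
$$\sum_iq_i\ln\frac{f_i}{q_i}\le q\ln\frac{\sum_if_i}q\le q\ln^+\sum_if_i+\frac1e.\tag{4}$$
Terms of zero weight are omitted. In particular, $H(\mu)\le\ln k+1/e$ if $\mu$ has total mass at most one and at most $k$ nonzero entries.

### A.1 Proof of Lemma 1

Let $p_i=x_i/V$. Since $\theta\ge0$, we have $\varepsilon_j\le1$ and $P_{ij}\ge\varepsilon_jp_i$. Hence $P_{ij}=\varepsilon_jp_i+(1-\varepsilon_j)Q_{ij}$ for some allocation $Q$. The function $p(1-p)$ is concave and nonnegative on $[0,1]$, so $S_i\ge p_i(1-p_i)\,\mathbb E\varepsilon_j$. By (1),
$$\alpha_iV^\rho\ge\phi(p_i)\,\mathbb E\varepsilon_j,\qquad\text{where }\phi(p)=(1-p)p^{1-\rho}.\tag{5}$$
The shares $p^0$ at $\theta=0$ satisfy $\alpha_iV_0^\rho=\phi(p_i^0)$. Some $i$ has $p_i\le p_i^0$, and $\phi$ is decreasing, which proves the first claim.

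The second claim is Jensen's inequality applied to $\varepsilon_j=\sum_iP_{ij}e^{-\theta_{ij}}$. ∎

### A.2 Proof of Lemma 2

Let $\Delta^+$ and $\Delta^-$ be the positive and negative parts of $Q-P$. We have $\theta_{ij}=\ln(P_{ij}/x_i)+\ln Z_j$, and the columns of $Q-P$ sum to zero. The quantity to be bounded is therefore
$$\mathbb E\sum_i\Delta^-_{ij}\ln\frac{x_i}{P_{ij}}+\sum_i\mathbb E\Big[\Delta^+_{ij}\ln\frac{P_{ij}}{x_i}\Big].$$

For the first term, use $P_{ij}\ge\Delta^-_{ij}$ and apply (4) to each user. This gives at most $d\ln^+V+1/e$.

For the second term, $\Delta^+_{ij}\le1-P_{ij}$ and (1) give
$$\mathbb E[\Delta^+_{ij}P_{ij}/x_i]\le S_i/x_i\le KS_i^\kappa.$$
By Jensen's inequality, the second term is at most
$$\sum_i\mu_i\ln\frac{KS_i^\kappa}{\mu_i}=d\ln K+\kappa\sum_i\mu_i\ln\frac{S_i}{\mu_i}+\frac{H(\mu)}\rho.$$
The middle sum is at most $1/e$, by (4) and $\sum_iS_i\le1$. Adding the two bounds proves the first claim.

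For (3), let $Q$ send each user to a highest-scoring creator, and use $V\le n^\kappa$ and $H(\mu)\le\ln n+1/e$. ∎

### A.3 Proof of Lemma 3

Perturb $(\ln x,\theta)$ in a direction $(y,\omega)$. Then $\ln P_{ij}$ changes at the rate
$$g_{ij}=y_i+\omega_{ij}-\sum_kP_{kj}(y_k+\omega_{kj}),$$
and $\sum_iP_{ij}g_{ij}=0$. At the PNE, the linearization of (1) is
$$\rho y_iS_i-\mathbb E[(1-2P_{ij})P_{ij}g_{ij}]=0.\tag{6}$$

Suppose (6) holds. Multiply it by $y_i$, sum over $i$, and add the result to the identity $\mathbb E\sum_iP_{ij}g_{ij}\omega_{ij}=\mathbb E\sum_iP_{ij}g_{ij}(g_{ij}-y_i)$. This yields
$$\mathbb E\sum_iP_{ij}g_{ij}\omega_{ij}=\mathbb E\sum_iP_{ij}\big[g_{ij}^2+(1-P_{ij})(\rho y_i^2-2y_ig_{ij})\big]\ge\kappa\,\mathbb E\sum_iP_{ij}g_{ij}^2,\tag{7}$$
where we used $\rho y^2-2yg\ge-g^2/\rho$.

If $\omega=0$, then (7) forces $g=0$, and (6) forces $y=0$. So the Jacobian of (1) in $\ln x$ is nonsingular. The implicit function theorem and uniqueness give smoothness.

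Along the shared path we have $\omega=M$ and $\dot P_{ij}=P_{ij}g_{ij}$, and the left side of (7) is $\dot U$. It remains to show, for each user (dropping $j$), that
$$\sum_i\frac{P_ig_i^2}{1-P_i}\le4\sum_iP_ig_i^2.$$
Indices with $P_i\le1/2$ contribute at most $2\sum_kP_kg_k^2$. At most one index has $P_i>1/2$. For that index, Cauchy–Schwarz gives
$$(P_ig_i)^2=\Big(\sum_{k\ne i}P_kg_k\Big)^2\le(1-P_i)\sum_kP_kg_k^2,$$
so it also contributes at most $2\sum_kP_kg_k^2$. ∎

### A.4 Proof of Lemma 4

Let $\langle\cdot\rangle$ denote the average over $\beta\in[\beta_0,\beta']$. Define
$$T_i=\langle S_i\rangle,\qquad X_i=\langle x_i\rangle,\qquad F_i=(\beta'-\beta_0)^2\Big\langle\mathbb E\frac{\dot P_{ij}^2}{P_{ij}(1-P_{ij})}\Big\rangle,\qquad B_i=2T_i+F_i.$$
Then $\sum_iX_i\le\bar V$, and Lemma 3 gives $\sum_iB_i\le2+4A/\kappa$. By Cauchy–Schwarz,
$$\mu_i\le\int_{\beta_0}^{\beta'}\mathbb E|\dot P_{ij}|\,d\beta\le\sqrt{T_iF_i}.$$

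Since $|\dot S_i|\le\mathbb E|\dot P_{ij}|$, the same integral bounds the oscillation of $S_i$. Thus $S_i\le T_i+\sqrt{T_iF_i}\le B_i$ throughout the interval. By (1),
$$S_i=S_i^\kappa\alpha_i^{1/\rho}x_i\le KB_i^\kappa x_i.$$
Averaging gives $T_i\le KB_i^\kappa X_i$, and therefore $\mu_i^2\le KB_i^{1+\kappa}X_i$. For $\mu_i>0$ this is equivalent to
$$\kappa\ln\frac1{\mu_i}\le\ln K+(1+\kappa)\ln\frac{B_i}{\mu_i}+\ln\frac{X_i}{\mu_i}.$$
Multiply by $\mu_i$, sum over $i$, and apply (4) twice. ∎

### A.5 Proof of Theorem 1

**The lower bound.** Fix an instance and write $v_{\rm sh}(\mathcal G,a)=e^{-L}$. We may assume $L>0$, so $\beta=0$ is infeasible. Let $\beta_0$ be the smallest feasible parameter, so that $U(\beta_0)=aU^*$. Put
$$b=\beta_0U^*,\qquad r=\frac{1-a}a,\qquad\Lambda=(\kappa\ln n-L)_+.$$
Every $\beta\ge\beta_0$ is feasible by Lemma 3. By (2), each such $\beta$ has $\ln^+V(\beta)\le\Lambda$.

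Lemma 1 at $\beta_0$ and Jensen's inequality give $e^{-\rho L}\ge\mathbb Ee^{-\beta_0\pi_j}\ge e^{-ab}$. Hence
$$\rho rL\le(1-a)b=\beta_0\big(U^*-U(\beta_0)\big).\tag{8}$$
We bound the right side in two ways.

First, apply Lemma 2 at $\beta_0$, with $Q$ sending each user to a favorite creator. Then $\mu$ has at most $m$ nonzero entries, so
$$(1-a)b\le\Lambda+\frac{\ln m}\rho+C.\tag{9}$$

Second, let $\beta'=\beta_0\ln n$. By (3), we have $\beta_0(U^*-U(\beta'))\le\Gamma/\ln n\le C$, and the quantity $A$ of Lemma 4 is at most $\Gamma\ln n$. Apply Lemma 2 at $\beta_0$ with $Q=P(\beta')$, and bound $H(\mu)$ by Lemma 4. We obtain
$$(1-a)b\le\Lambda+\frac\Lambda{\rho\kappa}+C\ln\ln n=\frac\Lambda\kappa+C\ln\ln n.\tag{10}$$

For large $n$, (8) and (10) exclude $L\ge\kappa\ln n$. So $\Lambda=\kappa\ln n-L$. Note that $s=1/(1+\rho r)$ and $\kappa t=1/(\rho r+1/\kappa)$. Combining (8) with (9) and with (10) now gives
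$$L\le s\Big(\kappa\ln n+\frac{\ln m}\rho\Big)+C\qquad\text{and}\qquad L\le\kappa t\ln n+C\ln\ln n,$$
as required.

**The upper bound.** Take $\alpha_i=1$ for all $i$. There are $k\le m$ stars, $N\ge\max\{k,2\}$ generalists, and $n-k-N$ tail creators. Divide the users as evenly as possible among the stars, so that each star has at most a fraction $2/k$ of them. A user has relevance $1$ for her own star, $z\in(0,1)$ for each generalist, and $0$ for everyone else. Thus $U^*=1$.

Set $\eta=1/\ln n$ and $z=a-\eta$. Consider any feasible $\beta$, and let $h=\mathbb E[1/Z_j]$.

*Generalists.* By uniqueness they have a common output $\bar x$, so each has share at most $1/2$ of any user. Equation (1) gives $\bar x^{\rho-1}\ge e^{\beta z}h/2$. Also $Z_j\ge N\bar xe^{\beta z}$ gives $N\bar xe^{\beta z}h\le1$. Eliminating $\bar x$,
$$e^{\beta z}h\le2N^{-\kappa}.\tag{11}$$

*Stars.* By (1), a star satisfies $x_i^\rho\le2/k+x_ih$. By (11), $h\le2k^{-\kappa}$. So $\xi=x_ik^{1/\rho}$ satisfies $\xi^\rho\le2+2\xi$, whence $x_i\le Ck^{-1/\rho}$. Feasibility forces the average share of a user's own star to be at least $\eta$. Therefore $\eta\le Ck^{-1/\rho}e^\beta h$. Together with (11),
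$$h^{1-z}=(e^{\beta z}h)(e^\beta h)^{-z}\le C\eta^{-1}N^{-\kappa}k^{-z/\rho}.\tag{12}$$

*The tail.* By (1), each tail creator has $x_i^{\rho-1}\le h$. Hence
$$V\le(2N)^\kappa+nh^{1/(\rho-1)}.\tag{13}$$

*Parameters.* For an integer $1\le k\le\min\{m,n^{1-t}\}$, choose
$$\delta=(n^\kappa k^{1/\rho})^{-s},\qquad N=\lceil n\delta^{1/\kappa}\rceil.$$
The identity $s(1-t/\rho)=\kappa t$ gives $n^{-\kappa t}\le\delta\le n^{-\kappa s}$. So $n^{1-t}\le N\le n^{1-s}+1$, and the instance is well defined for large $n$.

Since $1-a/s=-(\rho-1)(1-a)$,
$$N^\kappa k^{a/\rho}\ge\delta\,n^{\kappa(1-a)}(n^\kappa k^{1/\rho})^a=(n^\kappa\delta^{1-\rho})^{1-a}.$$
Solve (12) for $h$. Replacing $z$ by $a$ in the resulting exponents costs only a constant factor, because $N,k\le n$ and $a-z=1/\ln n$. We get $h=\tilde O(n^{-\kappa}\delta^{\rho-1})$. By (13) and (2), every feasible $\beta$ has $V/V_0=\tilde O(\delta)$.

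Taking $k=\min\{m,\lfloor n^{1-t}\rfloor\}$ completes the proof. ∎

### A.6 Proof of Proposition 1

Use the relevance pattern of A.5 with $m$ stars, two generalists of relevance $z=a$, and no tail. By symmetry, all stars produce the same amount $x$ and both generalists produce $\bar x$. Let $p$ be the share of a user's own star and $\sigma$ the total share of all stars. Then
$$U=p+a(1-\sigma),\qquad\frac p\sigma=\frac{e^\beta}{e^\beta+m-1}.$$
For large $m$, the smallest feasible $\beta$ has $p=a\sigma$ and $e^\beta=a(m-1)/(1-a)$.

At this $\beta$, every share is at most $\max\{a,1/2\}$. So (1) gives $x^\rho=\Theta(\sigma/m)$ and $\bar x^\rho=\Theta(1-\sigma)$. The odds $R=\sigma/(1-\sigma)$ satisfy
$$R=\frac{x(e^\beta+m-1)}{2\bar xe^{a\beta}}=\Theta(R^{1/\rho}m^{\kappa-a}).$$
Thus $\sigma\le R=\Theta(m^{-(a-\kappa)/\kappa})$. The first claim follows from $V\le m^\kappa\sigma^{1/\rho}+2$ and (2).

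By (3), $p\to1$ as $\beta\to\infty$. Some larger $\beta$ therefore has $p=(1+a)/2$. There $U>a$ and $x^\rho\ge p(1-p)/m$, so $V=\Omega(n^\kappa)$. ∎

### A.7 Proof of Corollary 1

The hard instance with $k=1$ has rank one, which gives the upper bound.

For the lower bound, divide each nonzero column of $M$ by $w_j^*$. The resulting vectors lie in the unit ball of a subspace of $\ell_\infty^n$ of dimension at most $D$. With $\eta=1/\ln n$, a maximal $\eta$-separated subset of them has at most $(3/\eta)^D$ elements, by the standard volume bound.

Let $Q$ send each user to a fixed favorite of her nearest element in this subset. Send users with zero columns to any one of these creators. Then $Q$ uses at most $(3\ln n)^D$ creators and has satisfaction at least $(1-\eta)U^*$.

In the notation of A.5, inequality (3) gives $b\le\Gamma/(1-a)$, so $\eta b\le C$. Lemma 2 therefore yields (9) with $(3\ln n)^D$ in place of $m$. The rest of that argument gives $L\le\kappa s\ln n+O(\ln\ln n)$. ∎

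### A.8 Proof of Theorem 2

**Part 1.** Let $J$ consist of the $\lfloor(1-a)m\rfloor\ge1$ users with the smallest $w_j^*$. Set $\beta_j=0$ on $J$ and $\beta_j=B$ elsewhere. Since $\varepsilon_j=1$ on $J$, Lemma 1 gives $V\ge(|J|/m)^{1/\rho}V_0$.

It remains to check feasibility. By (5) and (2), $\phi(x_i/V)\le mKn^{\rho-1}$. So $x_i/V\ge p_{\min}$ for all $i$, where $p_{\min}>0$ does not depend on $B$. Each $j\in J$ therefore has $\pi_j\ge p_{\min}w_j^*$. Using (3) for the other users,
$$U^*-U\le(1-p_{\min})\frac{|J|}mU^*+\frac\Gamma B.$$
This is below $(1-a)U^*$ for large $B$.

**Part 2, lower bound.** Here $m<1/(1-a)$ is bounded and $a'\in(0,1)$. Let user 1 have the smallest $w_j^*$. If $w_1^*=0$, then $\varepsilon_1=1$ under every personalized policy, and Lemma 1 gives $V\ge m^{-1/\rho}V_0$.

Otherwise let $\eta=1/\ln n$, and set $\beta_j=m\Gamma/(\eta w_1^*)$ for $j\ge2$. By (3), $\sum_{j\ge2}(w_j^*-\pi_j)\le\eta w_1^*$ for every $\beta_1$. Choose the smallest $\beta_1$ with $\pi_1\ge(a'+\eta)w_1^*$. It exists for large $n$, by (3) and continuity. This policy is feasible, because
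$$\sum_j(w_j^*-\pi_j)\le(1-a')w_1^*\le m(1-a)U^*.$$

Put $b=\beta_1w_1^*$ and $L=\ln(V_0/V)$. Minimality gives $\beta_1\pi_1=(a'+\eta)b$, which also holds when $\beta_1=0$. By (3), $\eta b\le C$. Lemma 1 and $\mathbb E\varepsilon_j\ge\varepsilon_1/m$ then give
$$\rho L\le a'b+C.$$

Now apply Lemma 2 with $Q$ equal to $P$, except that user 1 is sent to a favorite. Then $d\le1/m$ and $\mu$ has at most one nonzero entry. Multiplying by $m$,
$$(1-a')b\le(\kappa\ln n-L)_++C.$$
For large $n$, the last two displays imply $L\le\kappa s(a')\ln n+C$.

**Part 2, upper bound.** Use the instance of A.5 with $k=1$ and with $a'$ in place of $a$. Feasibility for the target $a$ forces $\pi_j\ge ma-(m-1)=a'$ for every user. So the star has share at least $\eta$ of every user.

Put $h_j=1/Z_j$. The star produces at most $1$, so $e^{\beta_j}h_j\ge\eta$. The generalists satisfy
$$\bar x^{\rho-1}\ge\frac{e^{\beta_jz}h_j}{2m},\qquad N\bar xe^{\beta_jz}h_j\le1,$$
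so $e^{\beta_jz}h_j\le2mN^{-\kappa}$. Hence $h_j^{1-z}\le C\eta^{-1}N^{-\kappa}$ for each $j$, and $h=\mathbb Eh_j$ obeys the same bound. This is the bound in (12) with $k=1$. Inequality (13) still holds, so the calculation in A.5 gives $V/V_0=\tilde O(n^{-\kappa s(a')})$. ∎

### A.9 Proof of Corollary 2

Normalize the identical costs to $\alpha_i=1$. Since $\sum_iS_i\le1-1/n$, Hölder's inequality gives
$$V\le n^\kappa(1-1/n)^{1/\rho}=V_0.$$
Thus $W_\lambda\le U^*+\lambda V_0$ for all scores. Taking $\beta=0$ or $\beta\to\infty$ shows that the shared supremum is at least $\max\{U^*,\lambda V_0\}$.

For tightness, fix $m\ge2$ and let $z=1/m^2$. Take $N=\lceil n^{1-z/2}\rceil$ generalists of relevance $z$. Creator 1 is a star with relevance $1$ for user 1 and $0$ for the others. The remaining creators have relevance $0$. Then $1/m\le U^*\le1/m+z$. Set $\lambda=U^*/V_0$.

Consider the personalized parameters $(B,0,\dots,0)$ with $B\to\infty$. By (3) and Lemma 1, the personalized supremum is at least
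$$\frac1m+\Big(1-\frac1m\Big)U^*\ge2\Big(1-\frac1m\Big)U^*.$$

Now take any shared $\beta$. If $P_{11}\le z$, then $U\le2z$, so $W_\lambda\le(1+2/m)U^*$. If $P_{11}>z$, then $x_1\le1$ gives $e^\beta h\ge z/m$, where $h=\mathbb E[1/Z_j]$. The derivations of (11) and (13) apply unchanged, and give $h=O(N^{-\kappa/(1-z)})$ and
$$V=O\big(N^\kappa+nN^{-1/(\rho(1-z))}\big)=o(n^\kappa).$$
These bounds are uniform in $\beta$ for fixed $m$, so $W_\lambda\le(1+o(1))U^*$. Let $n\to\infty$ and then $m\to\infty$. ∎

### A.10 Proof of Theorem 3

Subtracting $\beta\tau$ from all scores does not change the game, so we work with $\theta_{ij}=\beta(w_{ij}-\tau)_+\ge0$. By Lemma 3, $\mathbb E\varepsilon_j$ is continuous in $\tau$, and it equals $1$ at $\tau=1$. If it is at least $\varepsilon$ at $\tau=0$, choose $\tau=0$. Otherwise choose $\tau$ with $\mathbb E\varepsilon_j=\varepsilon$. In both cases $\tau\,\mathbb E\varepsilon_j=\tau\varepsilon$, and Lemma 1 gives $V\ge\varepsilon^{1/\rho}V_0$.

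Creators with $w_{ij}\le\tau$ have score zero, so their total share of user $j$ is at most $V/Z_j=\varepsilon_j$. The floor raises their relevance by at most $\tau$ and leaves the others unchanged. By (3),
$$U\ge\mathbb E\sum_iP_{ij}\max\{w_{ij},\tau\}-\tau\varepsilon\ge\mathbb E\max\{w_j^*,\tau\}-\tau\varepsilon-\frac\Gamma\beta.$$
Since $\max\{w_j^*,\tau\}\ge(1-\varepsilon)w_j^*+\varepsilon\tau$, the satisfaction bound follows.

For any $\varepsilon<1-a$, this policy is feasible when $\beta$ is large. Letting $\varepsilon\uparrow1-a$ proves $v_{\rm fl}\ge(1-a)^{1/\rho}$.

For the converse, take $\alpha_i=1$ for all $i$. Let creator 1 have relevance $1$ for every user, and let all others have relevance $0$. Under any feasible scores, $\sum_{i\ge2}S_i\le1-a$. Hölder's inequality gives $V\le1+n^\kappa(1-a)^{1/\rho}$. Dividing by $V_0=n^\kappa(1-1/n)^{1/\rho}$ completes the proof. ∎
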